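# The Cost of Simultaneous Experiments in Communication-Free Distributed Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how rarely mobile agents must experiment in order to maximize the coverage of a graph without communications. We consider anonymous agents that estimate their utilities by short local trips, decide as in binary log-linear learning (BLLL) when undisturbed, retain nothing between trips, and are stationary almost all the time. The graph and the team are fixed, and the noise $\epsilon$ tends to zero. The CFCM algorithm of Yazıcıoğlu, Egerstedt, and Shamma starts experiments with probability $\epsilon^r$, and it was stated to maximize coverage whenever $r$ exceeds a graph parameter $\nu$. We show that this condition is not sufficient, and that the worst-case threshold lies between $2\nu-4$ and $2\nu$. If an experiment may use $O(\epsilon^{-h})$ different trajectories, then the best achievable threshold for $r+h$ lies in the same interval. Finally, an experimentation probability $p$ permits maximum coverage on all connected graphs if and only if $p\log(1/\epsilon)\to0$. For every such $p$, we give an algorithm that needs no bounds on the graph or the team size. Its worst-case expected time to reach an optimum is of order $1/p$ times that of BLLL with communications.

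## I. Introduction

Mobile agents that monitor or protect a network often have to choose their own locations using local information. This coverage control problem has been studied on continuous domains (e.g., [2]) and on discrete ones (e.g., [1], [3]). In the discrete case, a common approach is to design a potential game whose potential is the coverage. Log-linear learning [4], or its binary variant BLLL [5], then keeps the agents at a global optimum with probability tending to one as the noise $\epsilon$ vanishes.

This guarantee assumes that the agents update one at a time and know their utilities. Simultaneous updates can change the stochastically stable states (e.g., [5], [6]). They can be made harmless by making updates polynomially rare in $\epsilon$ [5], or by letting coupled agents exchange random priorities [7]. Inexact utilities have been handled when communication failures are sufficiently rare [8] or the errors are sufficiently small [9].

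Both difficulties arise in the communication-free coverage maximization (CFCM) algorithm of [1], which is the work closest to ours. There, an agent starts an experiment with probability $\epsilon^r$ and walks around its position to find out which nodes are covered by others. While it walks, it corrupts the measurements of any other agent doing the same. Theorem 5.8 of [1] states that only coverage maximizers are stochastically stable if $r>\nu$, where $\nu$ is the largest number of nodes that can leave an agent's sensing range in one move. Thus, the waiting time between experiments is exponential in a parameter of a graph that the agents do not know.

In this paper, we ask whether this waiting is necessary, or whether a better way of walking can replace it. We study a class of *experiment rules* that contains CFCM. These rules are local, agree with BLLL when the other agents stand still, keep no memory between experiments, and leave each agent stationary almost all the time. For a fixed graph and team, as $\epsilon\to0$, we obtain three results.

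1. CFCM maximizes coverage if $r\ge2\nu$. With anonymous experiment paths, such as depth-first search with random tie-breaking, it can fail for every $r\le2\nu-4$. Hence Theorem 5.8 of [1] does not hold as stated. For $r=\nu+1$ and large $\nu$, two agents can lose about a quarter of the optimal coverage.
2. Randomness in the walk can be exchanged for waiting, one for one in the exponent. For anonymous rules with $O(\epsilon^{-h})$ trajectories per experiment, $r+h>2\nu-4$ is necessary in the worst case. For any $r>0$, a suitable rule succeeds if $r+h\ge2\nu$.
3. An anonymous rule with experimentation probability $p(\epsilon)$ can maximize coverage on all connected graphs if and only if $p\log(1/\epsilon)\to0$. Consequently, the slowdown relative to BLLL, which is of order $\epsilon^{-2\nu}$ for CFCM with $r=2\nu$, can be reduced to any function growing faster than $\log(1/\epsilon)$.

We do not close the additive gap of 4 in the first two results.

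The proofs adapt several known ideas. The lower bound is a quantitative symmetry argument of the kind introduced by Angluin [10]. Replacing joint moves by unilateral ones in a spanning tree follows [5]. Our algorithm validates its readings before committing, as in optimistic concurrency control [11], and it uses a shift-tolerant form of the independent families of [12]. Motion has also been used in place of messages for gathering [13].

Section II formulates the problem. Section III presents the lower bound and the counterexample. Section IV gives a corrected condition for CFCM. Section V presents the new algorithm and the resulting characterizations. Section VI concludes the paper.

## II. Coverage by Local Experiments

In this section, we recall the coverage game of [1] and define the rules to be studied.

### A. Coverage Game Concepts

Let $\mathcal G=(V,E)$ be a finite connected undirected graph with distance $d$. There are $m$ agents with an integer sensing range $\delta\ge1$. In each time step, an agent stays in place or moves to an adjacent node. Let $\mathcal N_v^\delta=\{v' : d(v,v')\le\delta\}$ and $\mathcal N_v=\mathcal N_v^1$. For a profile of positions $a\in A=V^m$, the coverage and the utilities are

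$$\phi(a)=\Big|\bigcup_i\mathcal N^\delta_{a_i}\Big|,\qquad U_i(a)=\Big|\mathcal N^\delta_{a_i}\setminus\bigcup_{j\ne i}\mathcal N^\delta_{a_j}\Big|.$$

A move by agent $i$ alone changes $U_i$ and $\phi$ by the same amount. Let $\phi^*=\max\phi$, and let

$$\nu=\nu(\mathcal G)=\max_{v,v'\text{ adjacent}}|\mathcal N_v^\delta\setminus\mathcal N_{v'}^\delta|.$$

We assume $\nu\ge1$, since otherwise every agent covers the whole graph.

In each step of BLLL, a uniformly chosen agent picks a uniform candidate from $\mathcal N_{a_i}$. If moving there would reduce its utility by $u\in\mathbb Z$, it moves with probability $\psi(u)=1/(1+\epsilon^{-u})$. Writing $[u]_+=\max\{u,0\}$, for $0<\epsilon<1$ we have

$$\tfrac12\epsilon^{[u]_+}\le\psi(u)\le\epsilon^{[u]_+}.\tag{1}$$

By detailed balance, the stationary distribution of BLLL is

$$\pi(a)\propto\epsilon^{-\phi(a)}\prod_i|\mathcal N_{a_i}|.\tag{2}$$

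Throughout, $\epsilon$ is sufficiently small. The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $\epsilon$. They may depend on $\mathcal G$, $m$, $\delta$, and the rule.

### B. Problem Formulation

**Definition** *(Experiment Rule)*: An experiment rule has parameters $p=p(\epsilon)\in(0,1)$ and $T=T(\epsilon)\ge1$, and all agents execute it with independent randomness. A stationary agent at $a^1$ remains stationary with probability $1-p$. Otherwise, it draws $a^2$ uniformly from $\mathcal N_{a^1}$ and begins an experiment at the next time step. The experiment lasts at most $T$ steps and stays within

$$R=\mathcal N^\delta_{a^1}\cup\mathcal N^\delta_{a^2}.$$

The agent then becomes stationary at $a^1$ or $a^2$, called the *outcome*. Its motion and outcome may depend on the graph, on private randomness, and on its sensory inputs during this experiment, but not on earlier events. For each $\epsilon$, it has finitely many internal states. The following two properties are required.

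**Property 1** (Faithfulness). If the sensory inputs are generated by a fixed placement $a_{-i}$ of other agents, possibly the empty one, then the agent selects $a^2$ with probability $\psi\big(U_i(a^1,a_{-i})-U_i(a^2,a_{-i})\big)$.

**Property 2** (Rarity). $pT\to0$ as $\epsilon\to0$.

A rule is *anonymous* if it commutes with the automorphisms of $\mathcal G$. A *trajectory* is the sequence of positions in an experiment, followed by the outcome. The *diversity* $M=M(\epsilon)$ is the maximum, over $(a^1,a^2)$, of the number of trajectories that have positive probability for an agent that senses nobody.

Our lower bound allows an agent to sense the exact positions of all agents within distance $\delta$. Our algorithm, like CFCM, uses only one bit: whether some other agent is within that distance.

In CFCM, $p=\epsilon^r$. The agent follows a path through all of $R$ and samples this bit at its last visit to each node. It sets $\hat U^1$ and $\hat U^2$ to the numbers of nodes of $\mathcal N^\delta_{a^1}$ and $\mathcal N^\delta_{a^2}$ at which it sensed nobody, and it selects $a^2$ with probability $\psi(\hat U^1-\hat U^2)$. Thus, CFCM with paths inside $R$ is an experiment rule with bounded $T$ and $M$. It is anonymous if, for example, the paths come from a depth-first search of $R$ with uniformly random tie-breaking.

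### C. Markov Chain Concepts

We identify each profile $a$ with the state in which all agents are stationary at $a$. On the states reachable from the profiles, an experiment rule induces an irreducible aperiodic Markov chain. Let $\mu$ be its stationary distribution, and let $\eta$ be the probability under $\mu$ that the current positions do not maximize $\phi$. An experimenting agent must have started within the last $T$ steps, so

$$\mu(A)\ge1-mpT.\tag{3}$$

Let $\tau$ be the maximum, over initial profiles, of the expected time to reach an optimal profile. Let $\tau_{\rm B}$ be the same quantity for BLLL.

**Definition** *(Maximization and Emulation)*: A rule *maximizes coverage* if $\eta\to0$. It *emulates BLLL* if

$$\mu(a)\asymp\epsilon^{\phi^*-\phi(a)}\ \text{ for all }a\in A,\qquad\text{and}\qquad\tau\asymp\tau_{\rm B}/p.$$

By (3), a rule that emulates BLLL maximizes coverage.

Let $Q$ be the transition matrix of the chain observed only when it is in $A$. Two profiles $a,b$ are *adjacent* if they differ by one agent moving along one edge. The *descent* of this step is $[\phi(a)-\phi(b)]_+$. The step occurs if that agent experiments and moves while no other agent starts an experiment. Hence, by (1) and Properties 1 and 2,

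$$Q(a,b)\ge\frac{p(1-p)^{m(T+1)}}{2|V|}\,\epsilon^{[\phi(a)-\phi(b)]_+}\ge\frac pC\,\epsilon^{[\phi(a)-\phi(b)]_+}.\tag{4}$$

## III. Mirrored Experiments

In this section, we show that two agents can mislead each other without ever sensing each other. Each one inspects the territory of the other while its owner is away.

### A. A Symmetric Graph

Let $m=2$ and $\delta=1$. For integers $n\ge3$ and $2\le c\le n$, the graph $\mathcal G_{n,c}$ consists of a node $z$ and, for each $i\in\{1,2\}$, the following:

- cliques $X_i$ and $Y_i$ with $n$ nodes each, and a clique $Z_i$ with $c$ nodes;
- two nodes $x_i$ and $y_i$;
- a path $w_i^1,\dots,w_i^7$.

We join $x_i$ to every node of $X_i\cup Y_i\cup\{y_i\}$, and $y_i$ to every node of $Y_1\cup Y_2$. We also join $w_i^1$ to $Y_i$, $w_i^7$ to $Z_i$, and $z$ to $Z_1\cup Z_2$. The resulting neighborhoods are listed below. The last column is the largest number of nodes that leave the sensing range in one move from $v$.

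| Node $v$ | $\mathcal N_v$ | Size | Largest loss |
|---|---|---|---|
| in $X_i$ | $X_i\cup\{x_i\}$ | $n+1$ | $0$ |
| $x_i$ | $X_i\cup Y_i\cup\{x_i,y_i\}$ | $2n+2$ | $n+1$ |
| $y_i$ | $Y_1\cup Y_2\cup\{x_i,y_i\}$ | $2n+2$ | $n+1$ |
| in $Y_i$ | $Y_i\cup\{x_i,y_1,y_2,w_i^1\}$ | $n+4$ | $3$ |
| $w_i^1$ | $Y_i\cup\{w_i^1,w_i^2\}$ | $n+2$ | $n$ |
| $w_i^j$, $2\le j\le6$ | $\{w_i^{j-1},w_i^j,w_i^{j+1}\}$ | $3$ | $1$ |
| $w_i^7$ | $Z_i\cup\{w_i^6,w_i^7\}$ | $c+2$ | $c$ |
| in $Z_i$ | $Z_i\cup\{w_i^7,z\}$ | $c+2$ | $1$ |
| $z$ | $Z_1\cup Z_2\cup\{z\}$ | $2c+1$ | $c$ |

**Lemma 3.1.** *The graph $\mathcal G_{n,c}$ has $\nu=n+1$ and $\phi^*=4n+4$. The only optimal profiles are $(x_1,x_2)$ and $(x_2,x_1)$. Every other profile covers at most $\max\{3n+6,\,2n+2c+3\}$ nodes.*

*Proof.* The table gives $\nu$ and $\phi(x_1,x_2)=4n+4$. Any other placement on $\{x_1,x_2,y_1,y_2\}$ misses $X_1$ or $X_2$, and it covers at most $3n+4$ nodes. Every remaining profile covers at most $2n+2+\max\{n+4,2c+1\}$ nodes. These bounds are below $4n+4$. ∎

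### B. Limiting Behavior

In the next two lemmas, the agents follow an anonymous experiment rule on $\mathcal G_{n,c}$. We first bound the probability of leaving the optimum.

**Lemma 3.2.** *Starting from the profile $(x_1,x_2)$, the chain reaches the profile $(z,y_2)$ before returning to $(x_1,x_2)$ with probability at least $p^2/(CM)$.*

*Proof.* Let $\sigma$ be the automorphism that exchanges the subscripts 1 and 2. Note that $d(v,\sigma v)\ge2$ for every $v\ne z$.

With probability $p^2/(2n+2)^2$, both agents start immediately, with candidates $y_1$ and $y_2$ respectively. Let $\lambda(\xi)$ be the probability that a lone agent comparing $x_1$ with $y_1$ follows the trajectory $\xi$. By anonymity, a lone agent comparing $x_2$ with $y_2$ follows $\sigma\xi$ with the same probability.

These trajectories avoid $z$, so two agents following $\xi$ and $\sigma\xi$ never sense each other. At every step, each receives the inputs of a lone agent. Hence this joint trajectory has probability $\lambda(\xi)^2$.

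Since $|\mathcal N_{x_1}|=|\mathcal N_{y_1}|$, Property 1 shows that the trajectories with outcome $y_1$ have total probability $1/2$. There are at most $M$ of them. By the Cauchy–Schwarz inequality, their squared probabilities sum to at least $1/(4M)$. Therefore,

$$Q\big((x_1,x_2),(y_1,y_2)\big)\ge p^2/(CM).$$

Now keep agent 2 at $y_2$. Choose $v\in Y_2$ and $v'\in Z_2$, and let agent 1 follow

$$y_1,\ v,\ w_2^1,\ w_2^2,\ \dots,\ w_2^6,\ w_2^7,\ v',\ z.$$

Its utilities along this path are $2,2,2,3,\dots,3,c+2,c+2,2c+1$, so all ten steps have zero descent. We have $1-Q(a,a)\le2p$ for every profile $a$. By (4), each step is therefore the next change of profile with probability at least $1/C$. Multiplying these probabilities proves the claim. ∎

Next, we show that the return takes a long time.

**Lemma 3.3.** *Starting from the profile $(z,y_2)$, with probability at least $1/2$, the positions remain suboptimal for at least $\epsilon^{-(2c-2)}/(Cp)$ steps.*

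*Proof.* Call the latest stationary position of an agent its *home*, and let

$$S_1=\{z\}\cup\bigcup_i\big(Z_i\cup\{w_i^7\}\big),\qquad S_2=\bigcup_i\big(X_i\cup Y_i\cup\{x_i,y_i,w_i^1\}\big).$$

These sets are at distance 6, and an agent is always within distance 2 of its home. As long as the home of each agent $j$ is in $S_j$, the agents do not sense each other and their positions are suboptimal. Until one of the homes leaves its set, we may thus couple the agents with two independent lone agents.

By Property 1, the successive homes of a lone agent form the BLLL chain with $m=1$. Started at $v$, this chain is at $v'$ after any given number of steps with probability at most $\pi(v')/\pi(v)$. To leave $S_j$, it must visit one of two nodes whose neighborhoods have size 3. For such a node $v'$ and $v\in\{z,y_2\}$, equation (2) gives $\pi(v')/\pi(v)\le\epsilon^{2c-2}$.

Let $J=\lfloor\epsilon^{-(2c-2)}/16\rfloor$. The probability that some lone agent's home leaves its set within its first $J$ experiments is at most $4J\epsilon^{2c-2}\le1/4$. In $\lfloor J/(8p)\rfloor$ time steps, the agents start at most $J/4$ experiments in expectation. By Markov's inequality, they start more than $J$ with probability at most $1/4$. ∎

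**Theorem 3.4.** *Let two agents with $\delta=1$ follow an anonymous experiment rule on $\mathcal G_{n,c}$. Then*

$$1-\eta\le2pT+C\,\eta\,\frac{M\epsilon^{2c-2}}{p}.\tag{5}$$

*In particular, the rule does not maximize coverage if $M\epsilon^{2c-2}/p$ is bounded. Moreover, $\eta\to1$ along any sequence $\epsilon\to0$ on which this ratio tends to zero.*

*Proof.* Let $a^*=(x_1,x_2)$. The stationary probability of a set of states equals $\mu(a^*)$ times the expected time spent in that set between successive visits to $a^*$. By Lemmas 3.2 and 3.3 and the strong Markov property,

$$\eta\ge\mu(a^*)\cdot\frac{p^2}{CM}\cdot\frac{\epsilon^{-(2c-2)}}{2Cp}.$$

The agents are identical, so the two optimal profiles have equal probability. By (3), $1-\eta\le2pT+2\mu(a^*)$, which gives (5). The remaining claims follow from Property 2. ∎

**Corollary 3.5.** *Let $\nu\ge5$ be an integer, and let $\nu<r<2\nu-4$. There is a graph with $\nu(\mathcal G)=\nu$ on which two agents with $\delta=1$ can cover $4\nu$ nodes, but under anonymous CFCM they cover at most $\min\{4\nu-1,\,2\nu+r+5\}$ nodes with stationary probability tending to one.*

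*Proof.* Take $n=\nu-1$ and $c=\lfloor r/2\rfloor+2$. Then $c\le n$ and $2c-2>r$. Since $M$ is bounded, Theorem 3.4 gives $\eta\to1$. Lemma 3.1 bounds the coverage of the suboptimal profiles. ∎

For example, $\mathcal G_{4,4}$ has 43 nodes and $\nu=5$, and no coverage maximizer is stochastically stable for $r=5.5$. This contradicts Theorem 5.8 of [1]. The gap in that proof is in Lemmas 5.3 and 5.4 of [1], where an edge of a resistance tree is replaced by a cheaper edge leaving the same state. Such a replacement can create a cycle.

## IV. Coverage Maximization by Rare Experiments

In this section, we give a criterion for emulating BLLL and apply it to CFCM.

For a nonempty $W\subseteq A$, a *$W$-forest* assigns one outgoing edge to each profile outside $W$, so that every profile leads to $W$. For a transition matrix $P$ on $A$, let $F_P(W)$ be the sum, over all $W$-forests, of the product of the transition probabilities of their edges. We use the following standard tree formulas.

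**Lemma 4.1** ([14, Ch. 6], [15]). *Let $P$ be irreducible. Its stationary probability at $a$ is proportional to $F_P(\{a\})$. For $a\notin W$, the expected number of visits to $a$ before hitting $W$, starting from $a$ and counting time zero, is $F_P(W\cup\{a\})/F_P(W)$.*

Let $\rho(a,b)$ be the least total descent of a path of adjacent profiles from $a$ to $b$.

**Lemma 4.2.** *An experiment rule emulates BLLL if*

$$Q(a,b)=O\big(p\,\epsilon^{\rho(a,b)}\big)\quad\text{for all }a\ne b.\tag{6}$$

*Proof.* Let $P$ be the transition matrix of BLLL. Let $\gamma(W)$ be the least total descent of a $W$-forest whose edges join adjacent profiles. By (1), $F_P(W)\asymp\epsilon^{\gamma(W)}$. By (4), $F_Q(W)\ge p^{|A\setminus W|}\epsilon^{\gamma(W)}/C$.

Conversely, take any $W$-forest and replace each edge $(a,b)$ by a path attaining $\rho(a,b)$. Every profile can reach $W$ in the union of these paths, so the union contains a $W$-forest. Descents are nonnegative, so the sum of $\rho$ over the original forest is at least $\gamma(W)$. Together with (6), this gives

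$$F_Q(W)\asymp p^{|A\setminus W|}F_P(W).\tag{7}$$

The stationary distribution of $Q$ is $\mu$ conditioned on $A$. Hence Lemma 4.1, (2), (3), and (7) yield $\mu(a)\asymp\epsilon^{\phi^*-\phi(a)}$.

Now let $W$ be the set of optimal profiles. If $W=A$, both hitting times are zero. Otherwise, the worst-case expected hitting time of $W$ lies between the largest visit count in Lemma 4.1 and $|A|$ times that count. By (7), it is of order $\tau_{\rm B}/p$ for $Q$.

It remains to convert steps of $Q$ into time steps. From any state, the chain reaches $A$ within $T$ steps if nobody starts a new experiment, which has probability at least $1-mpT\ge1/2$. Thus a step of $Q$ takes at least one time step, and at most $1+2mpT$ in expectation from any profile. Hence $\tau\asymp\tau_{\rm B}/p$. ∎

To verify (6), we examine what happens between two visits to $A$.

**Definition** *(Excursion)*: An excursion is the evolution between successive visits to $A$, provided that it contains at least one experiment. Its experiments are numbered $e=1,\dots,k$ in the order of their starting times $s_1\le\dots\le s_k$, with ties broken by agent index. Its *schedule* lists the agent and the starting time of each experiment. If it leads from $a$ to $b$, its *serial path* is $b^0=a,b^1,\dots,b^k=b$, where $b^e$ is obtained from $b^{e-1}$ by placing the agent of experiment $e$ at its outcome.

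Measuring time from the visit to $a$, we have $s_1=1$ and $0\le s_{e+1}-s_e\le T$. Hence there are at most $m(2mT)^{k-1}$ schedules with $k$ experiments, and each has probability at most $p^k$. We will also use that, for fixed $\rho\ge0$ and $C$,

$$\sum_{g\ge0}C^g\epsilon^{\max\{\rho,\,2\nu g\}}=O(\epsilon^\rho).\tag{8}$$

Indeed, boundedly many terms have $2\nu g<\rho$, and the others form a geometric series whose ratio tends to zero.

**Theorem 4.3.** *Every experiment rule with $pT=O(\epsilon^{2\nu})$ emulates BLLL. In particular, CFCM emulates BLLL if $r\ge2\nu$.*

*Proof.* Fix $a\ne b$, and let $\rho=\rho(a,b)$. By Property 1 and (1), excursions with one experiment contribute at most $p\epsilon^\rho$ to $Q(a,b)$. If an excursion with $k\ge2$ experiments leads from $a$ to $b$, its serial path shows that

$$\rho\le k\nu\le2\nu(k-1).$$

Excursions with $k$ experiments have total probability at most $mp(2mpT)^{k-1}\le mp(C\epsilon^{2\nu})^{k-1}$. Summing by (8), with $g=k-1$, gives (6). ∎

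## V. Verified Coverage Maximization

The obstruction in (5) involves $p/M$ rather than $p$. This leaves room for frequent experiments, provided that their trajectories are diverse. In this section, we present such a rule, called verified coverage maximization (VCM).

### A. VCM Algorithm

An experiment consists of $K\ge2$ *frames* of $\ell$ steps each, so $T=K\ell$. The agent draws a word $\omega\in\{0,1,2\}^K$. If $\omega(q)$ is 1 or 2, it spends frame $q$ at $a^1$ or $a^2$, respectively. If $\omega(q)=0$, it makes a *tour*: it follows a closed depth-first walk from $a^1$ through $R$, and waits at $a^1$ for the rest of the frame.

A tour fits into a frame whenever

$$\ell\ge\ell_0:=4\max_v|\mathcal N_v^\delta|.$$

If it does not fit, the agent stays at $a^1$. This case does not arise in our results once $\epsilon$ is small.

---

**Algorithm I:** Verified Coverage Maximization (VCM)

1. While stationary at $a^1$, start an experiment with probability $p$ in each step.
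2. Draw $a^2$ uniformly from $\mathcal N_{a^1}$. Draw a word $\omega$, and one depth-first walk with uniformly random tie-breaking.
3. Execute frames $1,\dots,K$. In every tour, record at each visited node whether another agent is within distance $\delta$.
4. If two readings at the same node disagree, become stationary at $a^1$.
5. Otherwise, let $\hat U^j$ be the number of nodes of $\mathcal N^\delta_{a^j}$ at which nobody was sensed. Become stationary at $a^2$ with probability $\psi(\hat U^1-\hat U^2)$, and at $a^1$ otherwise.

---

The frames of different agents need not be aligned. We consider two ways of drawing the word.

- With a *codebook* $\omega_1,\dots,\omega_N$, the agent draws a uniform *key* $\kappa\in\{1,\dots,N\}$ and uses $\omega_\kappa$.
- With *fresh words*, it draws $K$ independent uniform letters. If none is 0, it changes the first letter to 0. In the analysis, each such experiment is regarded as having its own key.

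The resting frames allow other agents to observe both possible outcomes of an experiment. The next definition ensures that the relevant combinations occur, whatever the relative starting times.

**Definition** *(Strength)*: A list $\omega_1,\dots,\omega_N$ has strength $s$ if the following holds. For any collection of at most $s$ distinct pairs $(\kappa_j,d_j)\in\{1,\dots,N\}\times\{-K,\dots,K\}$ and any letters $\alpha_j\in\{0,1,2\}$, there is a $q\in\{1,\dots,K\}$ such that

$$\omega_{\kappa_j}(q+d_j)=\alpha_j\quad\text{for every $j$ with }1\le q+d_j\le K.\tag{9}$$

Sublists inherit strength. Every word in a list of positive strength contains a 0. Hence, with such a codebook or with fresh words, VCM is an anonymous experiment rule whenever $\ell\ge\ell_0$ and $pK\ell\to0$.

**Lemma 5.1.** *A list of $N$ independent uniform words fails to have strength $s$ with probability at most*

$$(10NK)^s\exp\big(-K/(s^23^s)\big).$$

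*In particular, for fixed $s$, there are codebooks of strength $s$ with $K=O(\log 2N)$.*

*Proof.* There are at most $(3N(2K+1)+1)^s\le(10NK)^s$ choices of pairs and letters. Fix one. For each $q$, condition (9) prescribes at most $s$ distinct entries, so it holds with probability at least $3^{-s}$.

Two values $q\ne q'$ involve a common entry only if $q-q'=d_j-d_{j'}$ for some $j\ne j'$. We can therefore greedily select at least $K/s^2$ values of $q$ that involve disjoint sets of entries. They all fail with probability at most $(1-3^{-s})^{K/s^2}$. A union bound completes the proof. ∎

### B. Limiting Behavior

Consider an excursion of VCM with $\ell\ge\ell_0$. Two different experiments *overlap* if they are in progress at a common time. They *collide* if they have the same key and their starting times differ by less than $2\ell$. An experiment is *colliding* if it collides with some other experiment, and it is a *repeat* if it collides with one of smaller number.

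Successive experiments of one agent start more than $T\ge2\ell$ steps apart. Hence they do not collide, and any experiment overlaps at most two experiments of each other agent.

Call the excursion *regular* if, for each experiment $e$, the words of the distinct keys used by $e$ and by the experiments overlapping $e$ form a list of strength $4m$. With a codebook of strength $4m$, every excursion is regular.

For an experiment $e$ of agent $i$, with candidates $a_e^1,a_e^2$ and region $R_e$, let

$$L_e=\mathcal N^\delta_{a_e^1}\setminus\mathcal N^\delta_{a_e^2},\qquad G_e=\mathcal N^\delta_{a_e^2}\setminus\mathcal N^\delta_{a_e^1},\qquad O_e=\bigcup_{j\ne i}\mathcal N^\delta_{b_j^{e-1}}.$$

We say that $e$ *moves* if its outcome differs from $a_e^1$. In that case, its readings are consistent, and we let $\hat O_e\subseteq R_e$ be the set of nodes at which it sensed another agent. Then

$$\phi(b^{e-1})-\phi(b^e)=|L_e\setminus O_e|-|G_e\setminus O_e|,\tag{10}$$

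$$\hat U^1-\hat U^2=|L_e\setminus\hat O_e|-|G_e\setminus\hat O_e|.\tag{11}$$

Let $\Delta_e=[\hat U^1-\hat U^2]_+$ if $e$ moves, and $\Delta_e=0$ otherwise. Note that $\Delta_e\in\{0,\dots,\nu\}$.

We first show that every error surviving the consistency check can be traced to a collision.

**Lemma 5.2.** *In a regular excursion, let $e$ be a non-colliding experiment that moves. Then:*

*(a) $O_e\cap R_e\subseteq\hat O_e$.*

*(b) Every $v\in\hat O_e\setminus O_e$ belongs to $L_f$ for some colliding experiment $f<e$ that overlaps $e$.*

*Proof.* Let $i$ be the agent of $e$. All experiments have the same length, so they end in the order in which they start. Consequently, an agent $j\ne i$ that is stationary at some time during $e$ is at $b_j^{e-1}$ at that time. If an experiment $f$ of agent $j$ overlaps $e$, then $b_j^{e-1}$ is the outcome of $f$ when $f<e$, and it is $a_f^1$ when $f>e$. Define the *correct letter* of $f$ to be 2 if $f<e$ and $f$ moves, and 1 otherwise. In a frame of $f$ carrying the correct letter, agent $j$ is at $b_j^{e-1}$.

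Take any set of experiments overlapping $e$, and assign a letter $\alpha_f\in\{1,2\}$ to each member $f$, so that members colliding with each other receive the same letter. We claim that $e$ has a tour during which the agent of each member $f$ is at $a_f^{\alpha_f}$ whenever $f$ is in progress.

To see this, let $d_f=\lfloor(s_e-s_f)/\ell\rfloor\in\{-K,\dots,K-1\}$. Frame $q$ of $e$ can meet only frames $q+d_f$ and $q+d_f+1$ of $f$. Writing $\kappa_f$ for the key of $f$, prescribe the letter $\alpha_f$ for the pairs $(\kappa_f,d_f)$ and $(\kappa_f,d_f+1)$. Prescribe the letter 0 for $(\kappa_e,0)$. There are at most $4(m-1)+1$ pairs. Two experiments can produce the same pair only if they collide, so the prescriptions are compatible. The index $q$ in (9) gives the required tour.

For (a), let $v\in R_e\cap\mathcal N^\delta_{b_j^{e-1}}$ with $j\ne i$. Apply the claim to the experiments of $j$ that overlap $e$, with their correct letters. Agent $j$ is at $b_j^{e-1}$ throughout the resulting tour, so agent $i$ senses it from $v$.

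For (b), apply the claim to all experiments overlapping $e$. Give the letter 1 to the colliding ones and the correct letter to the others. During the resulting tour, each agent $j\ne i$ is at $b_j^{e-1}$, unless it is executing a colliding experiment $f<e$ that moves. In that case, it is at $a_f^1$, while $b_j^{e-1}=a_f^2$.

By consistency, agent $i$ senses some agent $j$ from $v$ during this tour. Since $v\notin O_e$, agent $j$ must be in the exceptional case. Hence $v\in\mathcal N^\delta_{a_f^1}\setminus\mathcal N^\delta_{a_f^2}=L_f$. ∎

A colliding pair may mislead many other agents. The next lemma shows that the total effect is nevertheless at most $2\nu$ per repeat.

**Lemma 5.3.** *If a regular excursion from $a$ to $b$ has $g$ repeats, then*

$$\rho(a,b)\le\sum_e\Delta_e+2\nu g.$$

*Proof.* If a colliding experiment is not a repeat, then the next experiment with the same key is a repeat. This assignment is injective, so there are at most $2g$ colliding experiments. Thus there are at most $2\nu g$ pairs $(f,v)$ with $f$ colliding and $v\in L_f$. We charge the errors to these pairs.

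Let $e$ be an experiment that moves.

- If $e$ is colliding, charge each $v\in L_e\setminus O_e$ to $(e,v)$.
- Otherwise, charge each $v\in(L_e\cap\hat O_e)\setminus O_e$ to one pair $(f,v)$ provided by Lemma 5.2(b).

In both cases, the descent from $b^{e-1}$ to $b^e$ is at most $\Delta_e$ plus the number of charges made at $e$. In the first case, this follows from (10). In the second, it follows from (10) and (11), since Lemma 5.2(a) gives $G_e\setminus\hat O_e\subseteq G_e\setminus O_e$.

It remains to show that no pair is charged twice. Suppose that $(f,v)$ is charged at $e$ and at $e'>e$. Then $f\le e$, and $e'$ overlaps $f$, so $s_{e'}<s_f+T$. Since $v\in L_e\setminus O_e$, nobody covers $v$ in $b^e$. Since $v\in L_{e'}$, the agent of $e'$ covers $v$ in $b^{e'-1}$. That agent therefore has an experiment $e''$ with $e<e''<e'$. But then

$$s_{e'}>s_{e''}+T\ge s_f+T,$$

which is a contradiction. Summing the descents along the serial path proves the lemma. ∎

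**Theorem 5.4.** *Let all agents follow VCM, with $pK\ell\to0$ and with $\ell\ge\ell_0$ for small $\epsilon$. Then VCM emulates BLLL in each of the following cases:*

*(a) it uses a codebook of size $N$ and strength $4m$, and $p\ell/N=O(\epsilon^{2\nu})$;*

*(b) it uses fresh words, and $K/\log(1/\epsilon)\to\infty$.*

*Proof.* Fix $a\ne b$, and let $\rho=\rho(a,b)$. By Lemma 4.2, it suffices to verify (6).

(a) Describe an excursion by its schedule, its set of repeats, and the values $\Delta_e$. Consider a description with $k$ experiments and $g$ repeats. Conditionally on all earlier random draws:

- each prescribed start has probability at most $p$;
- each prescribed repeat has probability at most $m/N$, since it must match one of at most $m$ earlier keys;
- each prescribed value $\Delta_e>0$ has probability at most $\epsilon^{\Delta_e}$, by (1).

Multiplying in chronological order, the description has probability at most $p^k(m/N)^g\epsilon^{\sum_e\Delta_e}$. By Lemma 5.3, it can lead from $a$ to $b$ only if $\sum_e\Delta_e\ge[\rho-2\nu g]_+$.

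If $e$ is a repeat, then $s_e-s_{e-1}<2\ell$. Hence the number of descriptions with given $k$ and $g$ is at most

$$2^k\,m^k\,(\nu+1)^k\,(2\ell)^g\,(2T)^{k-1-g}.$$

Writing $j=k-1-g\ge0$, we obtain

$$Q(a,b)\le Cp\sum_{j\ge0}(CpT)^j\sum_{g\ge0}\Big(\frac{Cp\ell}{N}\Big)^g\epsilon^{[\rho-2\nu g]_+}.$$

The first sum is bounded because $pT\to0$. The second is $O(\epsilon^\rho)$ by (8).

(b) There are no repeats, so the same count with $g=0$ bounds the contribution of regular excursions by $O(p\epsilon^\rho)$.

For the other excursions, draw in advance an independent uniform word for every agent and starting time, independently of the decisions to start. Fix a schedule with $k$ experiments. Regularity concerns $k$ lists, each containing at most $2m$ words. By Lemma 5.1, each list fails to have strength $4m$ with probability at most

$$\beta=(20mK)^{4m}\exp\big(-K/(16m^2\,3^{4m})\big).$$

If none fails, then every word already contains a 0 and is used unchanged. Thus the irregular excursions contribute at most

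$$\sum_{k\ge1}m(2mT)^{k-1}p^k\,k\beta=O(p\beta).$$

Since $K/\log(1/\epsilon)\to\infty$, we have $\beta=O(\epsilon^\rho)$. ∎

### C. How Often the Agents May Experiment

We now combine Theorems 3.4 and 5.4. The first consequence is the exchange between waiting and diversity.

**Theorem 5.5.** *Let $\nu_0\ge4$ be an integer, $r>0$, and $h\ge0$. Consider anonymous experiment rules with $p=\epsilon^r$ and $M=O(\epsilon^{-h})$.*

*(a) If $r+h\ge2\nu_0$, then for every $m$, $\delta$, and connected graph with $\nu\le\nu_0$, such a rule with $T=O(\log(1/\epsilon))$ emulates BLLL. Besides $r$ and $h$, its design requires only upper bounds on $m$ and $\ell_0$.*

*(b) If $r+h\le2\nu_0-4$, then there is a connected graph with $\nu=\nu_0$ on which no such rule maximizes coverage for $m=2$ and $\delta=1$.*

*Proof.* For (a), take a constant $\ell\ge\ell_0$ and $N=\lceil\epsilon^{-h}\rceil$. Lemma 5.1 provides a codebook of strength $4m$ with $K=O(\log(1/\epsilon))$. Then $pK\ell\to0$ and $p\ell/N=O(\epsilon^{2\nu})$, so Theorem 5.4(a) applies. A trajectory is determined by the key, the depth-first walk, and the outcome. Hence $M=O(N)$.

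For (b), apply Theorem 3.4 with $n=c=\nu_0-1$. In this case, $M\epsilon^{2c-2}/p=O(\epsilon^{2\nu_0-4-r-h})$ is bounded. ∎

The second consequence concerns agents that have no prior information about the graph.

**Theorem 5.6.** *For a function $p(\epsilon)\in(0,1)$, the following are equivalent:*

*(i) $p\log(1/\epsilon)\to0$ as $\epsilon\to0$.*

*(ii) VCM with fresh words and experimentation probability $p$, for some $K$ and $\ell$ depending only on $\epsilon$, emulates BLLL for every connected graph, every $m$, and every $\delta$.*

*(iii) Some anonymous experiment rule with experimentation probability $p$ maximizes coverage on $\mathcal G_{4,4}$ for $m=2$ and $\delta=1$.*

*Proof.* Assume (i). Let $\theta=(p\log(1/\epsilon))^{-1/3}$, and set

$$\ell=\lceil\theta\rceil,\qquad K=\lceil\theta\log(1/\epsilon)\rceil.$$

Then $\theta\to\infty$ and $pK\ell=O(1/\theta)$. On any fixed graph, $\ell\ge\ell_0$ for small $\epsilon$. Hence Theorem 5.4(b) gives (ii). Emulation implies maximization, so (ii) implies (iii).

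Finally, suppose that (i) fails. Along some sequence $\epsilon\to0$, we have $1/p=O(\log(1/\epsilon))$. Along this sequence, Property 2 forces $T=o(\log(1/\epsilon))$ for any experiment rule, so

$$M\le(|V|+1)^{T+1}=\epsilon^{-o(1)}.$$

Thus $M\epsilon^6/p\to0$. For any anonymous rule on $\mathcal G_{4,4}$, Theorem 3.4 gives $\eta\to1$ along the sequence, so (iii) fails. ∎

For instance, take $p=1/\log^2(1/\epsilon)$. On every fixed connected graph, VCM then maintains maximum coverage with stationary probability tending to one. It reaches an optimum in expected time $O(\tau_{\rm B}\log^2(1/\epsilon))$, using the same one-bit measurements as CFCM.

## VI. Conclusion

In this paper, we studied the interference between agents that estimate their coverage utilities by moving. Two anonymous agents may follow mirror-image trajectories, so that each regards the territory of the other as vacant. This makes the condition $r>\nu$ insufficient for CFCM, whereas $r\ge2\nu$ is sufficient. For general anonymous experiment rules, the same obstruction constrains the ratio of the experimentation probability to the number of trajectories, and VCM meets this constraint up to an additive 4 in the exponent. With fresh random words, VCM needs no graph-dependent tuning and works for every experimentation probability that any rule in this class could use on all graphs.

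The exact worst-case threshold between $2\nu-4$ and $2\nu$ remains open. The lower bounds do not cover agents that use identifiers or keep memory between experiments. Our comparisons with BLLL concern the small-noise limit on a fixed instance, and obtaining constants that are polynomial in the sizes of the graph and the team is a separate problem.
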